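# A Short Proof of the Invariance Theorem for Non-Intertwining Durative Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a short, self-contained proof of the main invariance theorem of Bernardini, Fagnani and Smith for temporal planning. The theorem derives mutual exclusion invariants from three conditions on ground actions: strong safety of the instantaneous actions, safety of the durative ones, and a condition that stops the dangerous durative actions from intertwining. Our proof consists of one lemma, proved by writing down a state, and one induction, which removes actions from the front of a plan. We also give short proofs of the two other main ground-level criteria of the same authors. We assume, as the original proof does tacitly, that durations are positive and that the interference rule applies to two copies of an action that start together. The theorem is false if either assumption is dropped.

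## 1. Introduction

This paper gives a simpler proof of a criterion for mutual exclusion invariants in PDDL2.1 (Fox and Long, 2003). Such an invariant says that no two atoms of a given set ever hold together. In the *Floortile* domain, for instance, a tile is never both clear and painted. This cannot be seen from the end of the painting action alone, which marks the tile as painted without testing anything. The invariant holds because the start of the action has deleted `clear`, and nothing can restore it in the meantime.

Bernardini, Fagnani and Smith (2017), cited below as [B], turned this reasoning into a general theory. Its central result is [B, Theorem 51], and its other main results are [B, Theorem 49] and [B, Corollary 57].

### 1.1. Motivations

The proof of [B, Theorem 51] has to deal with a circularity. A dangerous durative action preserves the invariant only if it runs undisturbed. The hypotheses guarantee that it runs undisturbed only if the invariant holds when it starts.

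The original proof therefore argues twice. It first assumes that all such actions are undisturbed, builds a retimed plan and covers it with safe subsequences. It then builds a second retimed plan and repeats the argument up to the first action that might be disturbed. It rests on eight earlier results about splitting, merging, restricting and padding sequences of actions [B, Propositions 1, 16, 27, 38, 42 and 43, Corollary 28, Theorem 39].

The circularity disappears if one proves a statement about every suitable *tail* of a plan, executed from any state that satisfies the invariant. Only the first action of the tail needs to be examined, and the invariant holds there by assumption.

### 1.2. Contributions of the paper

Under the two conventions on plans in Section 2, we do the following.

- We prove [B, Theorem 51] by a single induction, with no retimed plans and no calculus of safe sequences (Theorem 9). No result of [B] is used.
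- We prove [B, Corollary 57] and [B, Theorem 49] without the classification of actions or the intermediate unreachability notions of [B] (Corollary 10 and Theorem 12).

We also show that the main theorem needs both conventions (Examples 3 and 4). All our results concern ground actions. We do not revisit the lifting to action schemas in [B, Sections 7 and 8].

### 1.3. Organisation of the paper

Section 2 describes plans and invariants. Section 3 recalls the notions of safety and states our only lemma. Section 4 presents the conditions for invariance. Sections 5 and 6 discuss related work and conclude. The Appendix contains the proofs.

## 2. Planning Tasks and Mutual Exclusion Invariants

### 2.1. Actions and plans

A *state* is a set of ground atoms. An *action* $a$ has positive and negative preconditions $Pre^\pm_a$, add effects $Eff^+_a$ and delete effects $Eff^-_a$. We say that $a$ *requires* the atoms of $Pre^+_a$. It is *applicable* in $s$ if $Pre^+_a\subseteq s$ and $Pre^-_a\cap s=\emptyset$, and it then produces
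$$\xi(s,a)=(s\setminus Eff^-_a)\cup Eff^+_a .$$

Two actions *interfere* if one adds or deletes an atom that occurs in a precondition of the other, or if one adds an atom that the other deletes. In an *action set* $A$, distinct members do not interfere. The set is applicable when all its members are, and $\xi(s,A)$ is given by the same formula with the unions of their effects.

**Remark 1.** Two facts follow at once from these definitions.

(a) If $A$ is applicable in $s$ and $B\subseteq A$, then $A\setminus B$ is applicable in $\xi(s,B)$ and leads from there to $\xi(s,A)$. Indeed, $B$ touches no precondition of $A\setminus B$, and $A\setminus B$ deletes nothing that $B$ adds.

(b) An action applicable in both $s$ and $w$ is applicable in every $z$ with $s\cap w\subseteq z\subseteq s\cup w$.

A sequence of action sets is *executable from* $s$ if its sets can be applied one after another, beginning in $s$. It is *executable* if it is executable from some state.

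A planning instance has an initial state $Init$, instantaneous actions and durative actions. A *durative action* is a triple $Da=(a^{st},a^{inv},a^{end})$ of actions, called its start, invariant and end *fragments*, where $a^{inv}$ has no effects. Each fragment carries the name of its durative action.

A *plan* is a finite set of timed instantaneous actions and of *occurrences* $(t,Da,d)$, which start at time $t$ and end at time $t+d$. Let $t_1<\dots<t_m$ be the times of its instantaneous actions, starts and ends. Its *happening sequence* $(A_1,\dots,A_{2m-1})$ is defined as follows:

- $A_{2j-1}$ consists of the instantaneous actions, starts and ends scheduled at $t_j$;
- $A_{2j}$ consists of the invariant fragments of the occurrences running between $t_j$ and $t_{j+1}$, and may be empty.

The plan is *executable* if these are action sets and the sequence is executable from $Init$. Throughout, plans obey two conventions.

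- **(P1)** Every occurrence has positive duration.
- **(P2)** Two different occurrences of $Da$ may start at the same time only if $a^{st}$ does not interfere with itself.

Convention (P2) is the usual interference rule, applied to two copies of one action. It is vacuous if each ground action has a fixed duration or cannot overlap itself.

Neither convention is stated in [B], but both are used there. Section 5.2 of [B] takes every start to be followed by its invariant fragment, and the proof of Theorem 51 takes a start fragment to determine one occurrence.

### 2.2. Invariants and templates

Fix a set $Z$ of ground atoms.

**Definition 2 (Invariant).** A state $s$ is *light* if $|s\cap Z|\le 1$. A sequence is *reachable* if it is executable from some light state. The set $Z$ is *invariant* if, provided $Init$ is light, every executable plan visits only light states.

A *template* $\mathcal T$ describes one set of atoms $\gamma(\mathcal T)$ for each of its instances $\gamma$, and it is invariant when all these sets are. The hypotheses in [B] are also imposed one instance at a time. It is therefore enough to treat a single set $Z=\gamma(\mathcal T)$, and we omit $\gamma$ from the terminology.

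## 3. Safe Instantaneous and Durative Actions

**Definition 3 (Strongly safe and critical actions).** An action $a$ is *strongly safe* if $\xi(s,a)$ is light for every light state $s$ in which $a$ is applicable. A durative action is *critical* unless $(a^{st},a^{inv},a^{end})$ is executable and all three fragments are strongly safe. The start and end of a critical action are called a *critical start* and a *critical end*.

The critical actions form the set written $\mathcal{GA}^d(\gamma)$ in [B]. Invariant fragments have no effects, so they are always strongly safe.

**Definition 4 (Safe auxiliary actions).** The pair $Da_*=(a^{st}_*,a^{end}_*)$ has the same effects as $(a^{st},a^{end})$, and its preconditions are
$$Pre^\pm_{a^{st}_*}=Pre^\pm_{a^{st}}\cup\bigl(Pre^\pm_{a^{inv}}\setminus Eff^\pm_{a^{st}}\bigr),\qquad Pre^\pm_{a^{end}_*}=Pre^\pm_{a^{end}}\cup Pre^\pm_{a^{inv}} .$$
It is *safe* if it is executable, $a^{st}_*$ is strongly safe, and every execution of $Da_*$ from a light state ends in a light state.

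**Remark 5.** If $a^{st}$ is applicable in $s$ and $a^{inv}$ is applicable in $\xi(s,a^{st})$, then $a^{st}_*$ is applicable in $s$. Indeed, an atom required by $a^{inv}$ and not added by $a^{st}$ was already true, and an atom forbidden by $a^{inv}$ and not deleted by $a^{st}$ was already false. Also, $a^{end}_*$ is applicable exactly where $a^{inv}$ and $a^{end}$ both are.

**Example 1 (*Floortile* domain).** For a tile `y`, let $Z$ consist of `clear(y)` and all atoms `robot-at(r,y)` and `painted(y,c)`. An action that paints `y` requires and deletes `clear(y)` at its start, and adds `painted(y,c)` at its end. It is critical, because its end is not strongly safe. Its auxiliary pair is safe, because the start takes a light state to a state with no atom of $Z$.

Safety concerns an end that comes immediately after its start. In a plan, other actions come in between. The next lemma says that they do no harm as long as they add no atom of $Z$.

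**Lemma 6.** *Let $Da_*=(x,y)$ be safe. Suppose that $x$ is applicable in a light state $s$, and that $y$ is applicable in a state $v$ with $v\cap Z\subseteq\xi(s,x)$. Then $\xi(v,y)$ is light.*

## 4. Conditions for the Invariance of a Template

### 4.1. Non-intertwining actions

The following definitions correspond to [B, Definitions 41 and 50].

**Definition 7 (Admissible sequences).** A sequence $(A^1,\dots,A^n)$ of action sets is *$Da$-admissible* if:

- $n$ is odd, $a^{st}\in A^1$ and $a^{end}\in A^n$;
- each set in an even position consists of invariant fragments and contains $a^{inv}$;
- every start has its invariant fragment in the next set, and every end has its invariant fragment in the previous set.

**Definition 8 (Relevant non-intertwining actions).** The durative actions are *relevant non-intertwining* if the following hold for every critical $Da$ and every reachable $Da$-admissible sequence $(A^1,\dots,A^n)$.

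- **(N1)** The only critical start in $A^1$ is $a^{st}$.
- **(N2)** If $A^1=\{a^{st}\}$ and some $A^j$ with $1<j<n$ contains a critical start, then one of $A^1,\dots,A^j$ contains a critical end.
- **(N3)** If $A^1=\{a^{st}\}$ and none of $A^2,\dots,A^{n-1}$ contains a critical start or end, then none of them adds an atom of $Z$.

We can now state the main result.

**Theorem 9** ([B, Theorem 51]). *Let plans obey (P1) and (P2), and suppose that:*

1. *every instantaneous action is strongly safe;*
2. *$Da_*$ is safe for every critical $Da$;*
3. *the durative actions are relevant non-intertwining.*

*Then $Z$ is invariant. In particular, a template is invariant if these conditions hold for each of its instances.*

The hypotheses of [B] imply ours. There, condition 2 is imposed on all durative actions, and (N3) also bounds the number of positive preconditions in $Z$. Our conclusion covers all executable plans, whether or not they reach a goal.

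The proof looks only at the first action set of what remains of the plan. An action there that is not a critical start is strongly safe, so we execute it and remove it. If only critical starts are left, (N1)–(N3) show that there is just one and that it runs undisturbed. Lemma 6 then lets us remove everything up to and including its end.

The next criterion is the one used most easily in practice.

**Corollary 10** ([B, Corollary 57]). *Let plans obey (P1) and (P2), and suppose that:*

1. *for every critical $Da$, the pair $Da_*$ is executable, $a^{st}_*$ requires and deletes some atom of $Z$ and adds none, and $a^{end}$ adds at most one atom of $Z$;*
2. *every instantaneous action or fragment, other than a critical start or end, either adds no atom of $Z$, or adds exactly one and requires an atom of $Z$ that it deletes or adds.*

*Then the hypotheses of Theorem 9 hold, and so $Z$ is invariant.*

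In the terminology of [B], pairs that are simply safe of type (a) satisfy condition 1, and irrelevant or balanced actions satisfy condition 2.

**Example 2 (*Floortile* domain).** For the set $Z$ of Example 1, the critical actions are those that paint `y`, enter `y` or leave `y`. Each requires and deletes one atom of $Z$ at its start and adds one at its end. No other action adds an atom of $Z$, so Corollary 10 applies.

### 4.2. Right isolated actions

When both auxiliary actions are strongly safe, only simultaneous ends need to be controlled.

**Definition 11 (Relevant right isolated actions).** The durative actions are *relevant right isolated* if, for any two critical actions $Da$ and $Db$, at least one of the following holds:

- $a^{end}$ and $b^{end}$ together add at most one atom of $Z$;
- $a^{end}$ and $b^{end}$ interfere;
- the sequence $(\{a^{inv},b^{inv}\},\{a^{end},b^{end}\})$ is not reachable.

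Definition 48 of [B] also lists interference between $a^{inv}$ and $b^{inv}$. This cannot occur, since they have no effects.

**Theorem 12** ([B, Theorem 49]). *Let plans obey (P1), and suppose that:*

1. *every instantaneous action is strongly safe;*
2. *for every critical $Da$, the pair $Da_*$ is reachable and both its members are strongly safe;*
3. *the durative actions are relevant right isolated.*

*Then $Z$ is invariant.*

### 4.3. Necessity of the conventions on plans

In both examples below, $Z=\{p,q\}$ and the goal is trivial. Both satisfy the hypotheses of Theorem 9, also in the form in which [B] states them.

**Example 3 (Zero duration).** There is a single action $Da$. Its start requires and deletes an atom $f\notin Z$ and adds $q$. Its invariant fragment forbids $p$, and its end is empty.

The pair $Da_*$ is safe, because $a^{st}_*$ forbids $p$. Conditions (N1)–(N3) hold, because there are no other actions and $Da$ cannot be started again once $f$ is deleted. However, an occurrence of duration zero never tests $a^{inv}$, and it leads from $\{p,f\}$ to $\{p,q\}$. So (P1) is needed.

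**Example 4 (Merged starts).** The start of $Da$ requires and deletes $p$, its invariant fragment is empty, and its end adds $q$. An instantaneous action $b$ requires and deletes $q$ and adds $p$. The two conditions of Corollary 10 hold.

Consider the occurrences $(1,Da,1)$ and $(1,Da,3)$, together with $b$ at time $3$. If the two starts are merged into one element of a set, with no test for interference, this plan is executable from $\{p\}$. It visits $\emptyset$, $\{q\}$, $\{p\}$ and $\{p,q\}$. So (P2) is needed.

## 5. Related Work

### 5.1. The original proof

The three criteria and the notions of safety are due to Bernardini, Fagnani and Smith, who build on Bernardini and Smith (2011). A journal version of [B] appeared in 2018. Our numbering and comparisons refer to the arXiv text, and we have not checked the proofs of the journal version against it. Stanton (2020) implements checks from their algorithm. We know of no proof of the theorem by other authors.

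We keep three ideas from [B]. Simultaneous actions are serialised with critical ends first and critical starts last. Condition (N2) is applied at the first critical fragment inside an occurrence. An interrupted execution is compared with an uninterrupted one from a modified state. What is new is the induction over closed tails, the state used in Lemma 6, and the direct arguments for the other two criteria.

Lemma 6 takes the place of [B, Theorem 39] and of the restriction results behind it. It also avoids a small slip. The proof in [B] removes from the initial state the atoms of $Z$ that are deleted in between and forbidden by the end. If the start requires and deletes such an atom, the start is no longer applicable. Our state always contains the atoms that the start requires.

### 5.2. Other approaches

Helmert (2009) proves lifted invariants for classical planning by balancing each add effect against a delete effect, and Corollary 10 is a temporal form of that principle. Fišer and Komenda (2018) study a related class of ground mutex groups. Rintanen (2014) computes more general temporal invariants by an inductive algorithm on the ground representation.

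Treating an interleaved block of steps as if it were atomic is a classical idea in program verification, notably in the reduction method of Lipton (1975). Our induction is in that spirit, but it uses no reduction theorem. Abdulaziz and Koller (2022) give a machine-checked semantics for temporal PDDL2.1 plans.

## 6. Conclusions

For plans with positive durations, in which simultaneous copies of a start obey the interference rule, the main theorem of [B] follows from one lemma and one induction. Neither assumption on plans can be dropped. Templates enter the argument only as sets of atoms, so the results apply to any candidate set, however it was generated.

## Appendix: Proofs

**Proof of Lemma 6.** Since $(x,y)$ is safe, it is executable from some state $w$. Put
$$z=(w\setminus Z)\cup\bigl(s\cap(w\cup v)\bigr).$$
The state $z$ is light, because $z\cap Z\subseteq s$. Moreover $s\cap w\subseteq z\subseteq s\cup w$, so $x$ is applicable in $z$ by Remark 1(b). Writing $z'=\xi(z,x)$ and $w'=\xi(w,x)$, we have:

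- $v\cap Z\subseteq z'$, because an atom of $v\cap Z\subseteq\xi(s,x)$ is either added by $x$, or lies in $s\cap v\subseteq z$ and is not deleted by $x$;
- $w'\setminus Z\subseteq z'$, because $w\setminus Z\subseteq z$;
- $z'\subseteq w'\cup v$, because $z\subseteq w\cup v$.

Hence $v\cap w'\subseteq z'\subseteq v\cup w'$, and $y$ is applicable in $z'$ by Remark 1(b). By safety, $\xi(z',y)$ is light. Since $v\cap Z\subseteq z'$, this state contains $\xi(v,y)\cap Z$. ∎

**Proof of Theorem 9.** Fix an executable plan with happening sequence $(A_1,\dots,A_N)$. A *tail* is a sequence $(B,A_{i+1},\dots,A_N)$ with $B\subseteq A_i$. The start or end of an occurrence *lies in* the tail if it is scheduled after $A_i$, or if it is scheduled in $A_i$ and belongs to $B$. The tail is *closed* if, whenever the end of an occurrence of a critical action lies in it, so does the start.

The whole sequence is a closed tail, so it suffices to prove the following claim.

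> *Every execution of a closed tail from a light state $s$ visits only light states.*

We use induction on the length of the tail plus the total size of its sets. If $B$ is empty, we drop it, which leaves a smaller closed tail or nothing. Assume therefore that $B\ne\emptyset$. By closedness and (P1), $B$ contains no critical end.

*Case 1: some $b\in B$ is not a critical start.* Then $b$ is an instantaneous action, an invariant fragment or a fragment of a non-critical action. So it is strongly safe, and $\xi(s,b)$ is light. The tail $(B\setminus\{b\},A_{i+1},\dots,A_N)$ is closed and smaller. By Remark 1(a), executing it from $\xi(s,b)$ produces the same subsequent states, and the induction hypothesis applies.

*Case 2: $B$ consists of critical starts.* Choose an occurrence $o$ that starts in $B$. Let $Da$ be its action, and let it end in $A_k$. The sequence
$$W=(B,A_{i+1},\dots,A_{k-1},\{a^{end}\})$$
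is executable from $s$, and it is $Da$-admissible by (P1). So (N1) gives $B=\{a^{st}\}$.

No other occurrence starts in $B$. Otherwise, by (P2), $a^{st}$ could be applied a second time, and doing so would not change the state. The sequence $(\{a^{st}\},A_{i+1})$ followed by $W$ would then be reachable and $Da$-admissible, and it would violate (N2) at position $3$.

None of $A_{i+1},\dots,A_{k-1}$ contains a critical start or end. Otherwise, let $A_j$ be the first that does. By closedness, (P1) and the choice of $j$, a critical end in $A_j$ would belong to an occurrence that starts in $B$. That occurrence is $o$, which ends later. So $A_j$ contains a critical start, and $W$ has no critical end up to and including $A_j$. This contradicts (N2).

By (N3), none of $A_{i+1},\dots,A_{k-1}$ adds an atom of $Z$. Let $u=\xi(s,a^{st})$, and let $v$ be the state just before $A_k$. The sets $A_{i+1}$ and $A_{k-1}$ contain $a^{inv}$ and have no effects, so $a^{inv}$ is applicable in $u$ and in $v$. By Remark 5, $a^{st}_*$ is applicable in $s$ and $a^{end}_*$ is applicable in $v$.

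Since $a^{st}_*$ is strongly safe, $u$ is light. From $u$ to $v$ no atom of $Z$ is added, so all these states are light and $v\cap Z\subseteq u$. By Lemma 6, $\xi(v,a^{end})$ is light.

Finally, the smaller tail $(A_k\setminus\{a^{end}\},A_{k+1},\dots,A_N)$ is closed, because the only critical start removed is that of $o$, whose end is removed too. By Remark 1(a), executing this tail from $\xi(v,a^{end})$ produces the remaining states. They are light by the induction hypothesis. ∎

**Proof of Corollary 10.** The actions in condition 2 are strongly safe. Indeed, if one of them adds an atom of $Z$ to a light state, the one atom of $Z$ that was true is either deleted or equal to the added atom.

Let $Da$ be critical, and let $p\in Z$ be required and deleted by $a^{st}_*$. Then $p$ is false after $a^{st}_*$. Since $Da_*$ is executable, $a^{inv}$ does not require $p$, so $a^{st}$ does. Applied in a light state, $a^{st}$ therefore leaves no atom of $Z$ true. It follows that $Da_*$ is safe.

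Two critical starts applicable in the same light state require and delete the same atom, so they interfere. This gives (N1).

Now execute an admissible sequence with $A^1=\{a^{st}\}$ from a light state. After $A^1$, no atom of $Z$ is true. In such a state no critical start is applicable, and the only applicable actions that add an atom of $Z$ are critical ends. So the sets that follow $A^1$ and precede the first critical end contain no critical start and add no atom of $Z$. This gives (N2) and (N3). ∎

**Proof of Theorem 12.** Let a set $A$ of the happening sequence lead from a light state $s$ to $s'$. We show that $s'$ is light. By (P1), the invariant fragment of each end in $A$ is applicable in $s$, and that of each start in $A$ is applicable in $s'$.

*Case 1: every start in $A$ is strongly safe.* Let $E$ be the set of critical ends in $A$. All other members of $A$ are strongly safe, and by Remark 1(a) they can be applied one at a time after $E$. So it suffices to show that $\xi(s,E)$ is light.

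Suppose that it contains distinct atoms $p,q\in Z$. One of them, say $p$, is added by some $a^{end}\in E$. Since $a^{end}_*$ is applicable in $s$ and strongly safe, $q\notin\xi(s,a^{end})$. So $q$ is added by another $b^{end}\in E$. These two ends add two atoms of $Z$ and do not interfere, and $(\{a^{inv},b^{inv}\},\{a^{end},b^{end}\})$ is executable from $s$. This contradicts condition 3.

*Case 2: some $a^{st}\in A$ is not strongly safe.* Then $a^{st}$ leads from some light state $r$ to a state that is not light, so it adds an atom $p\in Z$. By condition 2, $x=a^{st}_*$ is strongly safe and is applicable in some light state $w$. Hence $\xi(w,x)\cap Z=\{p\}$. In particular, $a^{st}$ adds no other atom of $Z$. So $r\cap Z=\{p'\}$ for some $p'\neq p$ that $a^{st}$ does not delete.

We claim that $x$ requires no atom $q\in Z$. If $a^{st}$ requires $q$, then $q=p'$. If $a^{inv}$ requires $q$ and $a^{st}$ does not add it, then $q\ne p$, and $a^{st}$ does not delete $q$, because $q\in s'$ and the members of $A$ do not interfere. In both cases $q\ne p$ would lie in $w$ and survive in $\xi(w,x)$, which is impossible.

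By Remark 1(a), $a^{st}$ leads from $u=\xi(s,A\setminus\{a^{st}\})$ to $s'$. By Remark 5, $x$ is applicable in $u$. Suppose that $s'$ contains an atom $q\in Z$ other than $p$. Then $q\in u$, and $x$ does not delete it. By the claim, $x$ is applicable in the light state $(u\setminus Z)\cup\{q\}$, and the result contains both $p$ and $q$. This contradicts the strong safety of $x$. Hence $s'$ is light. ∎

## References

Abdulaziz, M., Koller, L., 2022. Formal semantics and formally verified validation for temporal planning. In: Proceedings of AAAI 2022. arXiv:2203.13604.

[B] Bernardini, S., Fagnani, F., Smith, D. E., 2017. Extracting lifted mutual exclusion invariants from temporal planning domains. arXiv:1702.01886.

Bernardini, S., Fagnani, F., Smith, D. E., 2018. Extracting mutual exclusion invariants from lifted temporal planning domains. Artificial Intelligence 258, 1–65.

Bernardini, S., Smith, D. E., 2011. Finding mutual exclusion invariants in temporal planning domains. NASA Technical Reports Server, document 20110020475.

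Fišer, D., Komenda, A., 2018. Fact-alternating mutex groups for classical planning. Journal of Artificial Intelligence Research 61, 475–521.

Fox, M., Long, D., 2003. PDDL2.1: An extension to PDDL for expressing temporal planning domains. Journal of Artificial Intelligence Research 20, 61–124.

Helmert, M., 2009. Concise finite-domain representations for PDDL planning tasks. Artificial Intelligence 173, 503–535.

Lipton, R. J., 1975. Reduction: A method of proving properties of parallel programs. Communications of the ACM 18 (12), 717–721.

Rintanen, J., 2014. Constraint-based algorithm for computing temporal invariants. In: Proceedings of JELIA 2014.

Stanton, J., 2020. Study of mutually exclusive invariants in planning processes. Master's thesis, Politecnico di Torino, academic year 2019–2020.
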